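# A LINEAR PROGRAMMING PROOF OF M-STATIONARITY FOR MATHEMATICAL PROGRAMS WITH EQUILIBRIUM CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A local minimizer of a smooth mathematical program with equilibrium constraints is known to be M-stationary if the MPEC variant of the Abadie, or merely the Guignard, constraint qualification holds there. We give a short proof of this theorem whose only tool is linear programming duality. Each degenerate complementarity condition $\min\{u,v\}=0$ of the linearized problem is widened to $0\le\min\{u,v\}\le 1$. The widened problem has a solution. This solution also solves a linear program whose ordinary Lagrange multipliers are M-stationarity multipliers for the original problem.

## 1 Introduction

The subject of this note is the *mathematical program with equilibrium* (or *complementarity*) *constraints*, abbreviated *MPEC*,

$$
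\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^TH(z)=0,
\end{aligned}\tag{1}
$$

with continuously differentiable data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$ and $G,H:\mathbb R^n\to\mathbb R^l$.

A minimizer of (1) can fail to be a Karush-Kuhn-Tucker point even when all data are linear [11]. A standard substitute for the Karush-Kuhn-Tucker conditions is M-stationarity [10]. By a theorem of Ye [13] and of Flegel and Kanzow [2, Theorem 3.9], it holds at every local minimizer satisfying the Abadie-type constraint qualification MPEC-ACQ. The weaker Guignard-type condition MPEC-GCQ was later shown to suffice [3, 4].

The proof in [2] passes through a nonsmooth Fritz John theorem, the calculus of limiting subgradients, exact penalization, calmness, and an error bound for affine complementarity systems. The proofs in [3, 4] also rest on the calculus of limiting normal cones. Kanzow and Schwartz [7] gave an elementary proof under more restrictive constraint qualifications.

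The simplest earlier proof of the full theorem that we know is Harder's [5], which has two stages. First, Farkas' lemma yields a multiplier for each branch of the linearized problem. Second, a separate lemma shows that some convex combination of these multipliers has the required signs. To prove that lemma, one solves a minimum-norm problem for each branch, selects the solution of largest norm, and derives a contradiction from strict convexity by moving towards the solution for a neighboring branch.

We show that the second stage becomes unnecessary if the branches are given positive width. We minimize the linearized objective over the widened branches and choose the branch that bounds the smaller member of each complementary pair at the minimizer. Every multiplier of this one linear program then has the required signs, by complementary slackness. The argument covers MPEC-GCQ as well as MPEC-ACQ.

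Several ingredients come from earlier work. The reduction to the linearized problem is Ye's [13]. The widened set is the L-shaped set of the regularization method of Kanzow and Schwartz [8], which followed a related scheme of Kadrani, Dussault and Benchakroun [6]. Lämmel and Shikhman [9] treat the same set as a disjunction, as we do. The sign pattern of its multipliers is what drives the convergence to M-stationary points in [8, 9]. There, however, the nonlinear problem is relaxed and the width tends to zero, and stronger constraint qualifications are used to control the limit. Benko and Gfrerer [1] also extract M-stationarity multipliers from an auxiliary problem, in their case a quadratic program with disjunctive constraints. Our contribution is the observation that relaxing the *linearized* problem, with one *fixed* width, proves the theorem outright.

Section 2 contains the definitions and the facts from linear programming that we use. The proof is given in Section 3.

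As for notation, inequalities between vectors hold componentwise, $A_j$ is the $j$-th row of a matrix $A$, and $x_\delta$ is the subvector of $x$ with indices in $\delta$. The dual cone of $C\subseteq\mathbb R^n$ is $C^*:=\{c\mid c^Td\ge0\ \ \forall d\in C\}$. Index sets may be empty.

## 2 Preliminaries

We use the terminology of [2]. Let $\mathcal Z$ be the feasible set of (1). For $z^*\in\mathcal Z$, put $\mathcal I_g:=\{i\mid g_i(z^*)=0\}$ and partition $\{1,\dots,l\}$ into

$$
\begin{aligned}
\alpha&:=\{i\mid G_i(z^*)=0<H_i(z^*)\},\\
\beta&:=\{i\mid G_i(z^*)=0=H_i(z^*)\},\\
\gamma&:=\{i\mid G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}
$$

The indices in $\beta$ are called *degenerate*. The *tangent cone* at $z^*$ is

$$
\mathcal T(z^*):=\Big\{d\in\mathbb R^n\ \Big|\ \exists\{z^k\}\subseteq\mathcal Z,\ \exists t_k\searrow0:\ \frac{z^k-z^*}{t_k}\to d\Big\},\tag{2}
$$

and the *MPEC-linearized tangent cone* is

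$$
\mathcal T^{lin}_{\mathrm{MPEC}}(z^*):=\left\{d\in\mathbb R^n\ \left|\
\begin{array}{ll}
\nabla g_i(z^*)^Td\le0 & \forall i\in\mathcal I_g,\\
\nabla h_i(z^*)^Td=0 & \forall i=1,\dots,p,\\
\nabla G_i(z^*)^Td=0 & \forall i\in\alpha,\\
\nabla H_i(z^*)^Td=0 & \forall i\in\gamma,\\
\min\{\nabla G_i(z^*)^Td,\ \nabla H_i(z^*)^Td\}=0 & \forall i\in\beta
\end{array}\right.\right\}.\tag{3}
$$

This is the cone used in [2], because $\min\{u,v\}=0$ means $u\ge0$, $v\ge0$ and $uv=0$.

**Definition 2.1** *At a point $z^*\in\mathcal Z$, the program (1) satisfies* MPEC-ACQ *if $\mathcal T(z^*)=\mathcal T^{lin}_{\mathrm{MPEC}}(z^*)$, and* MPEC-GCQ *if $\mathcal T(z^*)^*=\mathcal T^{lin}_{\mathrm{MPEC}}(z^*)^*$.*

Clearly, MPEC-ACQ implies MPEC-GCQ.

A point $z^*\in\mathcal Z$ is *M-stationary* if there are multipliers $\lambda^g,\lambda^h,\lambda^G,\lambda^H$ with

$$
\begin{gathered}
0=\nabla f(z^*)+\sum_{i=1}^m\lambda^g_i\nabla g_i(z^*)+\sum_{i=1}^p\lambda^h_i\nabla h_i(z^*)-\sum_{i=1}^l\big[\lambda^G_i\nabla G_i(z^*)+\lambda^H_i\nabla H_i(z^*)\big],\\
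\lambda^g\ge0,\qquad g(z^*)^T\lambda^g=0,\qquad \lambda^G_\gamma=0,\qquad\lambda^H_\alpha=0,\\
(\lambda^G_i>0\wedge\lambda^H_i>0)\ \vee\ \lambda^G_i\lambda^H_i=0\qquad\forall i\in\beta.
\end{gathered}\tag{4}
$$

The only result we use without proof is the following textbook statement about linear programs.

**Proposition 2.2** *Let $P=\{d\in\mathbb R^n\mid Bd\ge q\}$ be a nonempty polyhedron, and let $c\in\mathbb R^n$.*

*(a) If $c^Td\ge0$ whenever $Bd\ge0$, then $c^Td$ attains its minimum over $P$.*

*(b) If $d^*$ minimizes $c^Td$ over $P$, then $c=B^Ty$ for some $y\ge0$ such that $y_j=0$ whenever $B_jd^*>q_j$.*

By Farkas' lemma, the hypothesis of (a) says that the dual program is feasible, so (a) follows from the duality theorem. Part (b) is the existence of a dual solution together with complementary slackness. See [12, Chapter 7].

## 3 M-stationarity

We first prove a Farkas-type lemma for complementarity systems.

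**Lemma 3.1** *Let $A$ be a matrix with $n$ columns, let $\beta$ be a finite set, and let $c,a_i,b_i\in\mathbb R^n$ for $i\in\beta$. Suppose that $c^Td\ge0$ for all $d$ in the cone*

$$
K:=\{d\mid Ad\ge0,\ \ \min\{a_i^Td,\,b_i^Td\}=0\ \ \forall i\in\beta\}.
$$

*Then there are a vector $y\ge0$ and numbers $\mu_i,\nu_i$ such that*

$$
c=A^Ty+\sum_{i\in\beta}(\mu_ia_i+\nu_ib_i),\qquad(\mu_i>0\wedge\nu_i>0)\ \vee\ \mu_i\nu_i=0\quad\forall i\in\beta.\tag{5}
$$

**Proof.** Widen $K$ to

$$
R:=\{d\mid Ad\ge0,\ \ 0\le\min\{a_i^Td,\,b_i^Td\}\le1\ \ \forall i\in\beta\}.
$$

This set is the union of the finitely many polyhedra

$$
P(w):=\{d\mid Ad\ge0,\ \ a_i^Td\ge0,\ \ b_i^Td\ge0,\ \ w_i^Td\le1\ \ \forall i\in\beta\},
$$

where $w=(w_i)_{i\in\beta}$ runs through all choices $w_i\in\{a_i,b_i\}$. Each $P(w)$ contains $0$, and replacing the bound $1$ by $0$ turns it into a subset of $K$. By Proposition 2.2(a), $c^Td$ attains its minimum over each $P(w)$. Hence it attains its minimum over $R$, say at $d^*$.

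Interchanging $a_i$ and $b_i$ affects neither $K$, nor $R$, nor the assertion. We may therefore assume that

$$
a_i^Td^*\le b_i^Td^*\qquad\forall i\in\beta.\tag{6}
$$

Then $d^*\in P(a)\subseteq R$ for $a=(a_i)_{i\in\beta}$, so $d^*$ minimizes $c^Td$ over $P(a)$. Proposition 2.2(b) gives multipliers $y,\xi,\nu,\sigma\ge0$ for the four groups of constraints of $P(a)$, in the order listed. They vanish on the constraints inactive at $d^*$ and satisfy

$$
c=A^Ty+\sum_{i\in\beta}\big[(\xi_i-\sigma_i)a_i+\nu_ib_i\big].
$$

Put $\mu_i:=\xi_i-\sigma_i$. If $\nu_i=0$, the sign condition in (5) holds for $i$. If $\nu_i>0$, then $b_i^Td^*=0$, and (6) gives $a_i^Td^*\le0<1$. Thus $\sigma_i=0$ and $\mu_i=\xi_i\ge0$, so the sign condition holds again. $\qquad\square$

The main result follows by applying the lemma to the cone (3).

**Theorem 3.2** *If $z^*$ is a local minimizer of (1) and MPEC-ACQ, or more generally MPEC-GCQ, holds at $z^*$, then $z^*$ is M-stationary.*

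**Proof.** Let $d\in\mathcal T(z^*)$, with $z^k$ and $t_k$ as in (2). Since $z^k\to z^*$, local minimality gives

$$
\nabla f(z^*)^Td=\lim_{k\to\infty}\frac{f(z^k)-f(z^*)}{t_k}\ge0.
$$

By the constraint qualification, $\nabla f(z^*)^Td\ge0$ therefore holds for all $d\in\mathcal T^{lin}_{\mathrm{MPEC}}(z^*)$.

Set $c:=\nabla f(z^*)$, and $a_i:=\nabla G_i(z^*)$, $b_i:=\nabla H_i(z^*)$ for $i\in\beta$. Let $A$ have the rows

$$
-\nabla g_i(z^*)^T\ (i\in\mathcal I_g),\quad\pm\nabla h_i(z^*)^T\ (1\le i\le p),\quad\pm\nabla G_i(z^*)^T\ (i\in\alpha),\quad\pm\nabla H_i(z^*)^T\ (i\in\gamma).
$$

Then $K=\mathcal T^{lin}_{\mathrm{MPEC}}(z^*)$, so Lemma 3.1 provides $y\ge0$, $\mu$ and $\nu$ satisfying (5). Merging the two coefficients of each pair of opposite rows, we can write

$$
A^Ty=-\sum_{i\in\mathcal I_g}\lambda^g_i\nabla g_i(z^*)-\sum_{i=1}^p\lambda^h_i\nabla h_i(z^*)+\sum_{i\in\alpha}\lambda^G_i\nabla G_i(z^*)+\sum_{i\in\gamma}\lambda^H_i\nabla H_i(z^*)
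$$

with $\lambda^g_{\mathcal I_g}\ge0$. Put $\lambda^G_\beta:=\mu$ and $\lambda^H_\beta:=\nu$, and let all remaining components of $\lambda^g,\lambda^G,\lambda^H$ be zero. Then (5) becomes (4). $\qquad\square$

The proof uses only that the data are differentiable at $z^*$.

**Remark.** The purpose of the positive width can be seen in an example of Scheel and Scholtes [11]:

$$
\min\ z_1+z_2-z_3\quad\text{s.t.}\quad z_3-4z_1\le0,\quad z_3-4z_2\le0,\quad z_1\ge0,\quad z_2\ge0,\quad z_1z_2=0.
$$

The origin is the minimizer. With $G(z)=z_1$ and $H(z)=z_2$, the solutions of the first two lines of (4) are

$$
\lambda^g=(s,1-s),\qquad(\lambda^G,\lambda^H)=(1-4s,\ 4s-3),\qquad 0\le s\le1.
$$

The linear program on the ordinary branch $d_1=0$, $d_2\ge0$ admits every $s\in[3/4,1]$, and all of these except $s=3/4$ violate the last line of (4). The widened problem is solved by $d^*=(1,1,4)$, where the constraint $d_2\ge0$ is inactive. On the widened branch $0\le d_1\le1$, $d_2\ge0$, complementary slackness therefore forces $\lambda^H=0$. This selects $s=3/4$ and the M-stationarity multipliers $(\lambda^G,\lambda^H)=(-2,0)$.

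## 4 Conclusion

M-stationarity of local minimizers under MPEC-ACQ or MPEC-GCQ follows directly from linear programming duality. Once the degenerate constraints of the linearized problem are widened, the M-stationarity sign rule is a consequence of complementary slackness in one suitably chosen linear program. No normal cone calculus, error bound, limit of multipliers, or combination of multipliers from different branches is needed.
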